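# A Short Proof of the Uniform Limit Theorems for Exchangeable Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davezies, D'Haultfœuille and Guyonvarch proved uniform laws of large numbers and central limit theorems for jointly exchangeable, dissociated arrays under the usual entropy conditions. We give a short proof of their theorem. It uses no representation theorem and requires no decoupling, symmetrization or chaining for arrays. Instead, Hoeffding's averaging over permutations bounds the uniform deviation of the array by a reverse martingale whose mean is the expected uniform deviation of an i.i.d. sample. The proof covers every Donsker class, and every Glivenko–Cantelli class with an integrable envelope. The same two lemmas also give the convergence of the bootstrap process.

**Keywords:** exchangeable arrays, Donsker classes, Hoeffding's averaging, bootstrap.

## 1 Introduction

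Many data sets record interactions between units, such as trade between countries or links between individuals. Two observations that involve a common unit are then dependent, and inference has to allow for this. Jointly exchangeable, dissociated arrays are the standard model for such data. To study nonlinear estimators in this model, one needs laws of large numbers (LLN) and central limit theorems (CLT) that are uniform over a class of functions.

For a single function, the CLT is due to Silverman (1976) and the strong LLN to Eagleson and Weber (1978). Davezies, D'Haultfœuille and Guyonvarch (2021, Theorem 2.1), hereafter DDG, obtained uniform versions under either uniform or bracketing entropy conditions. Their proof takes more than ten pages. It starts from the representation of Aldous (1981), Hoover (1979) and Kallenberg (1989), establishes a decoupling inequality and a symmetrization lemma, and then applies chaining. Bracketing needs a separate argument, and the finite-dimensional CLT is quoted from Silverman. The later maximal inequalities of Chiang, Kato and Sasaki (2023), Chiang (2025) and Chen and Chiang (2026) also start from this representation, which they combine with Hoeffding-type decompositions.

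In this paper, we prove DDG's theorem in full from two elementary lemmas. The first compares the array with an i.i.d. sample having the same marginal law. The second reduces the scalar CLT to Lindeberg's theorem by computing three second moments. No result on arrays or U-statistics is assumed. We do quote the textbook Glivenko–Cantelli and Donsker theorems for i.i.d. data, which are the special case of DDG's theorem with no dependence. Entropy enters only through them, so the two kinds of entropy condition need no separate treatment, and the CLT extends to all Donsker classes. We have not found this extension in the literature.

The ideas behind the two lemmas are classical. Averaging over permutations is due to Hoeffding (1963, Section 5), and Silverman (1976, 1983) used such averages for empirical distribution functions. DDG use the same identity in their Lemma A.3, for finitely many bounded functions, as an input to chaining. Chen and Kato (2020) apply it to an auxiliary supremum in a maximal inequality for U-processes. Chiang (2025) does likewise for separately exchangeable arrays, with a partition into transversals, and Hounyo et al. (2026) base an inference method on random matchings. Our point is that the identity, applied directly to the modulus of continuity of the process, makes the rest of the machinery unnecessary. The reverse martingale argument goes back to Berk (1966) and Eagleson and Weber (1978). The second lemma is a variant of the projection method of Hoeffding (1948), in which an average over unobserved units replaces the projection.

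Section 2 states the results for jointly exchangeable arrays, including the bootstrap. Section 3 extends the limit theorems to separately exchangeable arrays. Appendix A states the two lemmas and the classical results we quote, and Appendices B and C contain the proofs. The proof of the main theorem is complete by the end of Section B.3.

## 2 The set up and main results

### 2.1 Set up

Fix $k\ge2$ and write $[n]=\{1,\dots,n\}$. Let $\mathbb I_k$ be the set of $k$-tuples of distinct positive integers, and $\mathbb I_{n,k}$ the subset of those with entries in $[n]$. We call the integers *units* and put $\mathbf 1=(1,\dots,k)$. Permutations act on tuples entry by entry. The group $\mathfrak S_n$ consists of the permutations of $\mathbb N^+$ that fix every unit larger than $n$.

The data come from an array $Y=(Y_{\mathbf i})_{\mathbf i\in\mathbb I_k}$ with entries in a measurable space $\mathcal Y$.

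**Assumption 1.** *The array is jointly exchangeable: $(Y_{\pi(\mathbf i)})_{\mathbf i\in\mathbb I_k}$ has the law of $Y$ for every permutation $\pi$ of $\mathbb N^+$. It is also dissociated: the subarrays indexed by $\mathbb I_k\cap A^k$ and $\mathbb I_k\cap B^k$ are independent whenever $A\cap B=\emptyset$.*

By induction, subarrays built on any finite number of pairwise disjoint sets of units are mutually independent. Let $P$ be the law of $Y_{\mathbf 1}$. For $n\ge k$ and $P$-integrable $f$, define
$$\mathbb P_nf=\frac{(n-k)!}{n!}\sum_{\mathbf i\in\mathbb I_{n,k}}f(Y_{\mathbf i}),\qquad \mathbb G_nf=\sqrt n\,(\mathbb P_nf-Pf).$$
Their i.i.d. counterparts are defined on the product space $(\mathcal Y^m,P^m)$ by
$$\mathbb P^\circ_mf=\frac1m\sum_{t=1}^mf(y_t),\qquad \mathbb G^\circ_mf=\sqrt m\,(\mathbb P_m^\circ f-Pf).$$
We write $\|z\|_{\mathcal F}=\sup_{f\in\mathcal F}|zf|$, and $\overline{\mathbb E}$ for outer expectation. Weak convergence in $\ell^\infty(\mathcal F)$, measurable covers, and $P$-Glivenko–Cantelli and $P$-Donsker classes are as defined in van der Vaart and Wellner (1996), hereafter VW. The last two notions refer to i.i.d. samples only.

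### 2.2 Uniform laws of large numbers and central limit theorems

Let $\mathcal F$ be a class of $P$-integrable real functions. An envelope is a measurable function $F$ with $|f|\le F$ for all $f\in\mathcal F$. Let $N$ and $N_{[\,]}$ denote covering and bracketing numbers, $\|\cdot\|_{Q,r}$ the $L^r(Q)$ seminorm, and $\mathcal Q$ the set of finitely supported probability measures on $\mathcal Y$. DDG's conditions are the following.

**Assumption 2.** *Every $f\in\mathcal F$ is the pointwise limit of a sequence taken from one fixed countable subclass of $\mathcal F$.*

**Assumption 3.** *One of the following holds.*

*(i) $\mathcal F$ has an envelope with $PF<\infty$, and $\sup_{Q\in\mathcal Q}N(\eta\|F\|_{Q,1},\mathcal F,\|\cdot\|_{Q,1})<\infty$ for all $\eta>0$.*

*(ii) $N_{[\,]}(\eta,\mathcal F,\|\cdot\|_{P,1})<\infty$ for all $\eta>0$.*

**Assumption 4.** *$\mathcal F\subset L^2(P)$ and one of the following holds.*

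*(i) $\mathcal F$ has an envelope with $PF^2<\infty$, and $\int_0^\infty\sup_{Q\in\mathcal Q}\sqrt{\log N(\eta\|F\|_{Q,2},\mathcal F,\|\cdot\|_{Q,2})}\,d\eta<\infty$.*

*(ii) $\int_0^\infty\sqrt{\log N_{[\,]}(\eta,\mathcal F,\|\cdot\|_{P,2})}\,d\eta<\infty$.*

Let $\mathcal O$ be the set of the $k!^2$ pairs $(\mathbf a,\mathbf a')$ in which $\mathbf a$ is an ordering of $\{1,\dots,k\}$ and $\mathbf a'$ is an ordering of $\{1,k+1,\dots,2k-1\}$.

**Theorem 2.1.** *Let Assumption 1 hold.*

1. *Under Assumptions 2 and 3, $\|\mathbb P_n-P\|_{\mathcal F}\to0$ almost surely and in $L^1$. More generally, this convergence holds outer almost surely and in outer mean for every $P$-Glivenko–Cantelli class with an integrable envelope.*

2. *Under Assumptions 2 and 4, and more generally for every $P$-Donsker class $\mathcal F$, the process $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process $\mathbb G$ with covariance*
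$$K(f_1,f_2)=\frac1{(k-1)!^2}\sum_{(\mathbf a,\mathbf a')\in\mathcal O}\operatorname{Cov}\big(f_1(Y_{\mathbf a}),f_2(Y_{\mathbf a'})\big).$$

The statements under Assumptions 2–4 are DDG's Theorem 2.1. As there, $K$ is allowed to vanish. The Glivenko–Cantelli and Donsker properties are necessary if the conclusions are to hold for all arrays with marginal $P$. Indeed, take $Y_{\mathbf i}=\zeta_{i_1}$ with $(\zeta_i)$ i.i.d. of law $P$. Then $\mathbb P_n$ is the ordinary empirical measure.

The proof is in Sections B.1–B.3. Its main step is that, for every class $\mathcal H$ of integrable functions,
$$\overline{\mathbb E}\|\mathbb G_n\|_{\mathcal H}\le\sqrt{2k}\;\overline{\mathbb E}\|\mathbb G^\circ_{\lfloor n/k\rfloor}\|_{\mathcal H}.\tag{2.1}$$
When $\mathcal H$ consists of the small increments of $\mathcal F$, this carries asymptotic equicontinuity from the i.i.d. sample to the array.

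### 2.3 Convergence of the bootstrap process

DDG's bootstrap draws $n$ units from $[n]$ uniformly with replacement, independently of $Y$. If unit $i$ is drawn $W_i$ times, set
$$\mathbb P_n^*f=\frac{(n-k)!}{n!}\sum_{\mathbf i\in\mathbb I_{n,k}}W_{i_1}\cdots W_{i_k}f(Y_{\mathbf i}),\qquad \mathbb G_n^*=\sqrt n\,(\mathbb P_n^*-\mathbb P_n).$$
Let $\mathrm{BL}_1$ be the set of 1-Lipschitz maps from $\ell^\infty(\mathcal F)$ to $[0,1]$.

**Theorem 2.2.** *Under Assumptions 1, 2 and 4-(i),*
$$\sup_{\varphi\in\mathrm{BL}_1}\big|\mathbb E[\varphi(\mathbb G_n^*)\mid Y]-\mathbb E\varphi(\mathbb G)\big|\to0\quad\text{outer almost surely.}$$

This is DDG's Theorem 2.2. Given the data, the bootstrap sample is itself an array satisfying Assumption 1, so the same two lemmas apply to it. The proof is in Section B.4.

## 3 Extension to separately exchangeable arrays

With multiway clustering, each coordinate of $\mathbf i$ refers to a different population, and the array is indexed by all of $(\mathbb N^+)^k$.

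**Assumption 5.** *The law of $(Y_{\mathbf i})_{\mathbf i\in(\mathbb N^+)^k}$ is unchanged when each coordinate is relabelled by its own permutation. The subarrays indexed by $A^k$ and $B^k$ are independent whenever $A\cap B=\emptyset$.*

Let $\mathbf n=(n_1,\dots,n_k)$ run through a coordinatewise nondecreasing sequence with $\underline n=\min_jn_j\to\infty$ and $\underline n/n_j\to\lambda_j\ge0$. Let $\mathbb P_{\mathbf n}$ be the empirical measure over the cells of $[n_1]\times\dots\times[n_k]$, and put $\mathbb G_{\mathbf n}=\sqrt{\underline n}\,(\mathbb P_{\mathbf n}-P)$. The tuple $\mathbf 2_j$ has $j$-th entry 1 and all other entries 2.

**Theorem 3.1.** *With Assumption 5 in place of Assumption 1, both parts of Theorem 2.1 hold for $\mathbb P_{\mathbf n}$ and $\mathbb G_{\mathbf n}$, with covariance*
$$K_\lambda(f_1,f_2)=\sum_{j=1}^k\lambda_j\operatorname{Cov}\big(f_1(Y_{(1,\dots,1)}),f_2(Y_{\mathbf 2_j})\big).$$

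This contains Parts 1 and 2 of DDG's Theorem 3.4, where the CLT is obtained under Assumption 4-(i) only. The proof is in Appendix C.

## 4 Conclusion

At the rate $\sqrt n$, the uniform limit theorems for dissociated exchangeable arrays follow from those for i.i.d. samples by averaging over permutations. Inequality (2.1) also turns any i.i.d. bound on an expected supremum into a bound for arrays. Because the comparison sees only the marginal law $P$, it does not give the faster rates of degenerate arrays. For those, the finer tools of DDG and of Chiang, Kato and Sasaki (2023) remain useful.

## A Key lemmas

The first lemma is the comparison with an i.i.d. sample.

**Lemma A.1.** *Let Assumption 1 hold, let $\mathcal H$ be a class of $P$-integrable functions, and let $m\ge1$ be such that $\alpha_m=\overline{\mathbb E}\|\mathbb P_m^\circ-P\|_{\mathcal H}$ is finite. There is a reverse martingale $(M_n)_{n\ge km}$ such that*
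$$\|\mathbb P_n-P\|_{\mathcal H}\le M_n\quad\text{and}\quad\mathbb EM_n=\alpha_m.$$

Taking $m=\lfloor n/k\rfloor\ge n/(2k)$ gives (2.1).

The second lemma is the scalar CLT. For a fixed array it is Theorem A of Silverman (1976). We let the array depend on $n$ only for the sake of the bootstrap.

**Lemma A.2.** *For each $n$, let $V^n$ be a real array satisfying Assumption 1. Suppose that the variables $(V^n_{\mathbf 1})^2$ are uniformly integrable and that*
$$\sigma_n^2:=\frac1{(k-1)!^2}\sum_{(\mathbf a,\mathbf a')\in\mathcal O}\operatorname{Cov}(V^n_{\mathbf a},V^n_{\mathbf a'})\longrightarrow\sigma^2.$$
*Then*
$$R_n:=\sqrt n\,\frac{(n-k)!}{n!}\sum_{\mathbf i\in\mathbb I_{n,k}}(V_{\mathbf i}^n-\mathbb EV^n_{\mathbf 1})\xrightarrow{\ d\ }\mathcal N(0,\sigma^2).$$

Besides Lindeberg's CLT and the almost-sure convergence of reverse martingales, Theorem 2.1 uses three textbook results. Put $\rho(f,g)=\operatorname{Var}_P(f-g)^{1/2}$ and $\mathcal F_\delta=\{f-g:f,g\in\mathcal F,\ \rho(f,g)<\delta\}$.

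**(T1)** Under Assumptions 2 and 3, $\mathcal F$ is $P$-Glivenko–Cantelli. Under Assumptions 2 and 4, it is $P$-Donsker. See VW, Theorems 2.4.1, 2.4.3, 2.5.2 and 2.5.6, or van der Vaart (1998), Theorems 19.4, 19.5, 19.13 and 19.14.

**(T2)** A $P$-Donsker class is totally bounded for $\rho$, and $\lim_{\delta\to0}\limsup_m\overline{\mathbb E}\|\mathbb G_m^\circ\|_{\mathcal F_\delta}=0$. See VW, Corollary 2.3.12.

**(T3)** Let $(\mathcal F,\rho)$ be totally bounded. If processes with paths in $\ell^\infty(\mathcal F)$ have convergent finite-dimensional laws and are asymptotically uniformly $\rho$-equicontinuous in probability, they converge weakly to a tight limit. The paths of the limit are almost surely uniformly $\rho$-continuous. See VW, Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8.

For the bootstrap only, we also use an i.i.d. maximal inequality.

**(T4)** Let $\mathcal H$ satisfy Assumption 2 and have envelope $H$, and put
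$$J(\delta)=\int_0^\delta\sup_{Q\in\mathcal Q}\sqrt{1+\log N(\eta\|H\|_{Q,2},\mathcal H,\|\cdot\|_{Q,2})}\,d\eta.$$
If $0<PH^2<\infty$, $0<\delta\le1$ and $\sup_{h\in\mathcal H}Ph^2\le\delta^2PH^2$, then, for a universal constant $C$,
$$\mathbb E\|\mathbb G_m^\circ\|_{\mathcal H}\le C\,J(\delta)\|H\|_{P,2}+C\,\frac{J(\delta)^2}{\delta^2}\Big(\frac1m\,\mathbb E\max_{t\le m}H^2(y_t)\Big)^{1/2}.$$
See Chernozhukov, Chetverikov and Kato (2014), Theorem 5.2.

## B Proofs of the main results

### B.1 Lemma A.1

Let $\mathbf b_t=((t-1)k+1,\dots,tk)$ for $t\le m$, and let $n\ge km$. As $\pi$ runs through $\mathfrak S_n$, the tuple $\pi(\mathbf b_t)$ takes each value in $\mathbb I_{n,k}$ equally often. Hence
$$\mathbb P_nh-Ph=\frac1{n!}\sum_{\pi\in\mathfrak S_n}\Big(\frac1m\sum_{t=1}^mh(Y_{\pi(\mathbf b_t)})-Ph\Big).\tag{B.1}$$
Let $T:\mathcal Y^m\to[0,\infty]$ be a measurable cover of $\|\mathbb P_m^\circ-P\|_{\mathcal H}$. It dominates this supremum everywhere and satisfies $P^mT=\alpha_m$. By (B.1) and the triangle inequality,
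$$\|\mathbb P_n-P\|_{\mathcal H}\le M_n:=\frac1{n!}\sum_{\pi\in\mathfrak S_n}T\big(Y_{\pi(\mathbf b_1)},\dots,Y_{\pi(\mathbf b_m)}\big).$$
For each $\pi$, the tuples $\pi(\mathbf b_1),\dots,\pi(\mathbf b_m)$ are pairwise disjoint. The arguments of $T$ are therefore i.i.d. with law $P$, and $\mathbb EM_n=\alpha_m$.

Let $\mathcal S_n$ be the $\sigma$-field of events $\{Y\in B\}$, where $B$ is a measurable set of arrays invariant under relabelling by $\mathfrak S_n$. These $\sigma$-fields decrease in $n$, and $M_n$ is $\mathcal S_n$-measurable. By exchangeability, the $n!$ terms of $M_n$ have the same integral over any event of $\mathcal S_n$. Thus $M_n=\mathbb E[T(Y_{\mathbf b_1},\dots,Y_{\mathbf b_m})\mid\mathcal S_n]$, which is a reverse martingale. ∎

### B.2 Lemma A.2

Centering preserves the hypotheses, so assume $\mathbb EV^n_{\mathbf 1}=0$. We leave the dependence on $n$ implicit where possible. For a set $A$ of $k$ units, let $X_A$ be the average of $V^n_{\mathbf i}$ over the $k!$ orderings $\mathbf i$ of $A$. Then
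$$R_n=\sqrt n\,\binom nk^{-1}\sum_{A\subset[n],\,|A|=k}X_A.$$
By exchangeability, $\mathbb E[X_AX_B]=c_{|A\cap B|}$ for some numbers $c_0,\dots,c_k$, which are bounded in $n$. Dissociation gives $c_0=0$, and $k^2c_1=\sigma_n^2$ by definition.

**First step: approximation by an i.i.d. sum.** Choose pairwise disjoint sets $B_{i,t}$, for $i,t\in[n]$, each consisting of $k-1$ units outside $[n]$. Put
$$Z_i=\frac kn\sum_{t=1}^nX_{\{i\}\cup B_{i,t}},\qquad S_n=\frac1{\sqrt n}\sum_{i=1}^nZ_i.$$
The $Z_i$ are built in the same way on disjoint sets of units, so they are i.i.d. and centered. A set $A\subset[n]$ meets $\{i\}\cup B_{i,t}$ in one unit if $i\in A$, and in none otherwise. Hence $\mathbb E[X_AZ_i]=kc_1\mathbb 1\{i\in A\}$. We obtain
$$\begin{aligned}
\mathbb E[R_nS_n]&=k^2c_1,\\
\mathbb ES_n^2&=\mathbb EZ_1^2=k^2c_1+k^2(c_k-c_1)/n,\\
\mathbb ER_n^2&=n\binom nk^{-1}\sum_{r=1}^k\binom kr\binom{n-k}{k-r}c_r=k^2c_1+O(1/n).
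\end{aligned}$$
In the last line, the coefficient of $c_1$ is $k^2+O(1/n)$ and that of $c_r$ is $O(n^{1-r})$. It follows that $\mathbb E(R_n-S_n)^2=O(1/n)$ and $\mathbb EZ_1^2\to\sigma^2$.

**Second step: Lindeberg's condition.** The variable $Z_1$ is an average of variables distributed as $kV^n_{\mathbf 1}$, and $z\mapsto(z^2-u)_+$ is convex for every $u$. So for every $\varepsilon>0$,
$$\mathbb E\big[Z_1^2\,\mathbb 1\{Z_1^2>2\varepsilon n\}\big]\le2\,\mathbb E(Z_1^2-\varepsilon n)_+\le2\,\mathbb E\big(k^2(V^n_{\mathbf 1})^2-\varepsilon n\big)_+,$$
which tends to 0 by uniform integrability. Therefore $S_n$, and with it $R_n$, converges in law to $\mathcal N(0,\sigma^2)$. ∎

### B.3 Theorem 2.1

Under Assumption 3-(ii), any finite family of brackets $[\ell_j,u_j]$ covering $\mathcal F$ provides the integrable envelope $\max_j(|\ell_j|+|u_j|)$. By (T1), it therefore suffices to prove the two general statements. Under Assumption 2, with an integrable envelope, dominated convergence shows that $\|\mathbb P_n-P\|_{\mathcal F}$ is a countable supremum. It is then measurable, and the outer convergences in Part 1 are ordinary ones.

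#### B.3.1 Uniform law of large numbers

The measurable cover of $\|\mathbb P_m^\circ-P\|_{\mathcal F}$ tends to 0 in probability. It is bounded by $\mathbb P_m^\circ F+PF$, which is uniformly integrable, so its mean $\alpha_m$ tends to 0.

Let $D_n$ be the measurable cover of $\|\mathbb P_n-P\|_{\mathcal F}$, and fix $m$. By Lemma A.1, $D_n\le M_n$ almost surely for $n\ge km$, and $M_n$ converges almost surely. Using Fatou's lemma for the second bound,
$$\limsup_n\mathbb ED_n\le\alpha_m,\qquad\mathbb E\big[\limsup_nD_n\big]\le\mathbb E\big[\lim_nM_n\big]\le\alpha_m.$$
Letting $m\to\infty$ proves Part 1.

#### B.3.2 Uniform central limit theorem

For $f\in L^2(P)$, Lemma A.2 with $V^n_{\mathbf i}=f(Y_{\mathbf i})$ gives $\mathbb G_nf\xrightarrow{d}\mathcal N(0,K(f,f))$. The kernel $K$ is bilinear, and symmetric by exchangeability. The Cramér–Wold device then gives the convergence of the finite-dimensional laws.

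By (T2), $(\mathcal F,\rho)$ is totally bounded. By (2.1) and (T2),
$$\lim_{\delta\to0}\limsup_n\overline{\mathbb E}\|\mathbb G_n\|_{\mathcal F_\delta}\le\sqrt{2k}\,\lim_{\delta\to0}\limsup_m\overline{\mathbb E}\|\mathbb G^\circ_m\|_{\mathcal F_\delta}=0.$$
Markov's inequality gives asymptotic equicontinuity, and (T3) proves Part 2. ∎

### B.4 Theorem 2.2

Replacing $F$ by $F+1$ preserves Assumption 4-(i), so assume $F\ge1$ on $\mathcal Y$.

**First step: the bootstrap sample as an array.** For each $n$, extend the $n$ bootstrap draws to an infinite sequence $\xi_1,\xi_2,\dots$ of independent uniform draws from $[n]$. Add to $\mathcal Y$ a point $\partial$ at which $F$ and all $f\in\mathcal F$ vanish. For $\mathbf j\in\mathbb I_k$, put $Y^*_{\mathbf j}=Y_{(\xi_{j_1},\dots,\xi_{j_k})}$ if these $k$ draws are distinct, and $Y^*_{\mathbf j}=\partial$ otherwise.

Given $Y$, the array $Y^*$ satisfies Assumption 1. Its marginal law is $Q_n=p_n\mathbb P_n+(1-p_n)\delta_\partial$, where $p_n\ge1-k^2/n$ is the probability that $k$ draws are distinct. Exactly $W_{i_1}\cdots W_{i_k}$ tuples $\mathbf j\in\mathbb I_{n,k}$ are sent to a given $\mathbf i\in\mathbb I_{n,k}$. So the empirical process of $Y^*$ on $\mathcal F$ is $\widetilde{\mathbb G}_n=\sqrt n(\mathbb P_n^*-Q_n)$.

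Apply Part 1 of Theorem 2.1 to the single functions $F$ and $(F^2-u)_+$, $u\in\mathbb N$. Almost surely,
$$\|\mathbb G_n^*-\widetilde{\mathbb G}_n\|_{\mathcal F}\le k^2n^{-1/2}\,\mathbb P_nF\to0,\qquad\lim_{u\to\infty}\limsup_nQ_n(F^2-u)_+=0.\tag{B.2}$$
The second relation says that, given $Y$, the variables $F^2(Y^*_{\mathbf 1})$ are uniformly integrable in $n$.

**Second step: pointwise convergence.** Fix $f,g\in\mathcal F$ and $(\mathbf a,\mathbf a')\in\mathcal O$. Let $E_n$ be the event that $\xi_1,\dots,\xi_{2k-1}$ are distinct. Its probability tends to 1. The expectation of $f(Y^*_{\mathbf a})g(Y^*_{\mathbf a'})$ given $Y$ and $E_n$ is the average over $\mathbf j\in\mathbb I_{n,2k-1}$ of
$$f\big(Y_{(j_{a_1},\dots,j_{a_k})}\big)\,g\big(Y_{(j_{a'_1},\dots,j_{a'_k})}\big).$$
These products form an integrable $(2k-1)$-dimensional array satisfying Assumption 1. By Part 1 of Theorem 2.1, their average tends almost surely to $\mathbb E[f(Y_{\mathbf a})g(Y_{\mathbf a'})]$. The contribution of the complement of $E_n$ tends to 0 by uniform integrability, because
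$$2|f(Y^*_{\mathbf a})g(Y^*_{\mathbf a'})|\le F^2(Y^*_{\mathbf a})+F^2(Y^*_{\mathbf a'}).$$
Also, $Q_nf\to Pf$ and $Q_ng\to Pg$ almost surely. Hence
$$\operatorname{Cov}\big(f(Y^*_{\mathbf a}),g(Y^*_{\mathbf a'})\mid Y\big)\to\operatorname{Cov}\big(f(Y_{\mathbf a}),g(Y_{\mathbf a'})\big)\quad\text{almost surely.}$$
For a finite subset of $\mathcal F$, these limits hold simultaneously outside one null set. Lemma A.2 then applies to every linear combination of its elements. So on that subset, almost surely, the conditional law of $\widetilde{\mathbb G}_n$ converges to the law of $\mathbb G$.

**Third step: asymptotic equicontinuity.** For $0<\delta\le1$, let $\mathcal H_\delta=\{f-g:f,g\in\mathcal F,\ \|f-g\|_{P,2}<\delta\}$, with envelope $H=2F$. This class satisfies Assumption 2 by dominated convergence.

Put $\nu(\eta)=\sup_{Q\in\mathcal Q}N(\eta\|F\|_{Q,2},\mathcal F,\|\cdot\|_{Q,2})$, which is finite for all $\eta>0$. Allowing $Q$ to charge $\partial$ rescales radius and seminorm alike, and does not change $\nu$. Covering $f$ and $g$ separately shows that any class of differences $f-g$ is covered by $\nu(\eta/2)^2$ balls of radius $\eta\|H\|_{Q,2}$ centered in that class. Thus the integral $J(\delta)$ of (T4) for $\mathcal H_\delta$ is at most
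$$\bar J(\delta)=\int_0^\delta\sqrt{1+2\log\nu(\eta/2)}\,d\eta,$$
and $\bar J(\delta)\to0$ as $\delta\to0$.

For two such differences $h$ and $h'$, we have $Q|h^2-h'^2|\le2\|H\|_{Q,2}\|h-h'\|_{Q,2}$. So the class $\{(f-g)^2:f,g\in\mathcal F\}$ satisfies Assumptions 2 and 3-(i) with envelope $H^2$. By Part 1 of Theorem 2.1, almost surely for all large $n$,
$$\sup_{h\in\mathcal H_\delta}Q_nh^2\le2p_n\delta^2\le\delta^2Q_nH^2.$$
Now apply (2.1) to $Y^*$ given $Y$, and then (T4) with $Q_n$ in place of $P$ and $m=\lfloor n/k\rfloor$. The last term in (T4) tends to 0 by (B.2), since
$$\frac1m\,\mathbb E\max_{t\le m}H^2(y_t)\le \frac um+Q_n(H^2-u)_+\quad\text{for every }u>0.$$
Therefore, almost surely,
$$\limsup_n\mathbb E\big[\|\widetilde{\mathbb G}_n\|_{\mathcal H_\delta}\mid Y\big]\le C\sqrt{2k}\,\bar J(\delta)\|H\|_{P,2}.\tag{B.3}$$

**Fourth step: conclusion.** The class $\mathcal F$ is totally bounded for $\rho$ and $|Pf|\le PF$, so it is totally bounded in $L^2(P)$. Choose $\Pi_\delta:\mathcal F\to\mathcal F$ with finite range and $\|f-\Pi_\delta f\|_{P,2}<\delta$. The supremum in the theorem is at most
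$$\frac{k^2\,\mathbb P_nF}{\sqrt n}+\mathbb E\big[\|\widetilde{\mathbb G}_n\|_{\mathcal H_\delta}\mid Y\big]+d_{n,\delta}+\mathbb E\big[1\wedge\|\mathbb G-\mathbb G\circ\Pi_\delta\|_{\mathcal F}\big].$$
Here $d_{n,\delta}$ is the bounded Lipschitz distance between the conditional law of $\widetilde{\mathbb G}_n$ and the law of $\mathbb G$, both restricted to the range of $\Pi_\delta$. All four terms are measurable functions of $Y$.

As $n\to\infty$, the first and third terms tend to 0 almost surely, and the second obeys (B.3). Now let $\delta\to0$ along a sequence. The bound in (B.3) tends to 0, and so does the fourth term, because the paths of $\mathbb G$ are uniformly $\rho$-continuous. ∎

## C Proof of the extension

Under Assumption 5, subarrays on finite boxes that are pairwise disjoint in every coordinate are mutually independent. Indeed, relabelling the coordinates separately places these boxes in disjoint cubes.

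In Section B.1, take $\mathbf b_t=(t,\dots,t)$ for $t\le m\le\underline n$, and replace $\mathfrak S_n$ by $\mathfrak S_{n_1}\times\dots\times\mathfrak S_{n_k}$. Each $\pi(\mathbf b_t)$ runs uniformly over the observed cells, the variables $Y_{\pi(\mathbf b_t)}$, $t\le m$, are i.i.d., and the groups increase with $\mathbf n$. So the proof of Lemma A.1 applies, and gives in particular $\overline{\mathbb E}\|\mathbb G_{\mathbf n}\|_{\mathcal H}\le\overline{\mathbb E}\|\mathbb G^\circ_{\underline n}\|_{\mathcal H}$. The uniform LLN and asymptotic equicontinuity follow as in Section B.3. Only the scalar CLT remains.

Let $f\in L^2(P)$ and $X_{\mathbf i}=f(Y_{\mathbf i})-Pf$. The moment $\mathbb E[X_{\mathbf i}X_{\mathbf i'}]$ is bounded. It is 0 if the two cells agree in no coordinate, and it equals $\gamma_j=\mathbb E[X_{(1,\dots,1)}X_{\mathbf 2_j}]$ if they agree in coordinate $j$ only. Two independent uniform cells agree in coordinate $j$ only with probability $1/n_j+O(\underline n^{-2})$, and in several coordinates with probability $O(\underline n^{-2})$. With $s_{\mathbf n}=\sum_j(\underline n/n_j)\gamma_j$, this gives
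$$\mathbb E(\mathbb G_{\mathbf n}f)^2=s_{\mathbf n}+O(1/\underline n).$$

For $j\le k$ and $i\le n_j$, let $Z_{j,i}$ be the average of $X$ over $\underline n$ cells whose $j$-th coordinate is $i$. Choose all their other coordinates larger than $\max_ln_l$, using no such label twice in the whole construction. The $Z_{j,i}$ are independent, and identically distributed for fixed $j$. They satisfy $\mathbb EZ_{j,i}^2=\gamma_j+O(1/\underline n)$, and $\mathbb E[X_{\mathbf i}Z_{j,i}]=\gamma_j\mathbb 1\{i_j=i\}$ for every observed cell $\mathbf i$. Put
$$S_{\mathbf n}=\sum_{j=1}^k\sqrt{\frac{\underline n}{n_j}}\;\frac1{\sqrt{n_j}}\sum_{i=1}^{n_j}Z_{j,i}.$$
Then $\mathbb E[S_{\mathbf n}\mathbb G_{\mathbf n}f]=s_{\mathbf n}$ and $\mathbb ES_{\mathbf n}^2=s_{\mathbf n}+O(1/\underline n)$, so $\mathbb E(\mathbb G_{\mathbf n}f-S_{\mathbf n})^2\to0$. Each $Z_{j,i}$ is an average of variables distributed as $X_{(1,\dots,1)}$. The convexity bound of Section B.2 thus gives Lindeberg's condition for each of the $k$ independent inner sums. Hence $\mathbb G_{\mathbf n}f\xrightarrow{d}\mathcal N(0,\sum_j\lambda_j\gamma_j)$, and this variance is $K_\lambda(f,f)$. ∎
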